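\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lp}{L_{\mathrm{physics}}}
\newcommand{\Ld}{L_{\mathrm{physics(disc)}}}

\begin{document}

\title{Optimal Sample Size for the Discretized Physics Loss of HyperPINN Emulators through Locally Balanced Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emulators for parametrized differential equations are trained on finitely many parameter values and then used on a whole distribution of them. For a hypernetwork physics-informed neural network (HyperPINN) with $P$ weights, Cho, Cho, Jo, and Hwang showed that about $P\varepsilon^{-2}$ independent values bring the discretized physics loss within $\varepsilon$ of its expectation. We determine the optimal number when the values may be dependent. Suppose that the loss has smoothness $s$ in a $d$-dimensional parameter. The optimal order is $(P\varepsilon^{-2}\log(1/\varepsilon))^{d/(d+2s)}$ for $s\le d/2$ and $(P\log P)^{1-s/d}\varepsilon^{-1}$ for $d/2<s<d$, unless $\varepsilon^{-d/s}$ is smaller. For $s\ge d$ it is $\varepsilon^{-1}$. One sampler attains all of these orders for every distribution on a box. It keeps the equal weights of the discretized loss, and each sampled value has the prescribed distribution. Lower bounds for HyperPINNs match up to constant factors, including at the critical values $s=d/2$ and $s=d$. The main tool is a random halving of an arbitrary point set by local, moment-preserving steps whose total volume is bounded.
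\end{abstract}

\section{Introduction}

Estimating the parameters of a differential equation (DE) requires its solution at many parameter values, and an emulator can supply these solutions cheaply. The emulator-informed deep generative model of Cho \textit{et al.} \cite{cho} uses a HyperPINN \cite{hyperpinn} for this purpose. The HyperPINN is trained by minimizing the residual of the DE, averaged over $N$ parameter values sampled from a distribution $\mathcal D$. Each value requires a reference trajectory and is revisited in every epoch, so $N$ governs the cost of training.

The main theorem of \cite{cho} bounds the necessary $N$. Suppose that $\mathcal D$ has compact support in $\mathbb R^d$, that the $P$ weights of the hypernetwork are bounded, and that the loss is Lipschitz. Then the discretized and expected physics losses differ by at most $\varepsilon$, with high probability, once $N$ is of order $P\varepsilon^{-2}$ times a logarithm.\footnote{In the printed statement the argument of the logarithm is inverted, and the theorem of Baxter \cite{baxter} on which it rests assumes a loss with values in $[0,1]$. We compare with the intended bound.} For independent samples the exponent $2$ cannot be lowered. By the central limit theorem, the gap already has order $N^{-1/2}$ for a single network whose loss has positive variance.

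Nothing in the training procedure requires independence, however. In this paper we keep the loss and the distribution of each sampled parameter, and we change only their joint distribution. Under Lipschitz regularity and for $d\ge2$, the bound of \cite{cho} is then replaced by its power $d/(d+2)$. Additional smoothness lowers it further, down to order $1/\varepsilon$. We also show that no choice of parameters does better in the worst case.

\subsection{Contribution}
\begin{itemize}
\item We give a sample-size bound for every smoothness $s$ and every distribution on a box (Theorem~\ref{thm:upper}). No density is required. The sampler never evaluates the network or the DE.
\item We prove a matching lower bound in both $\varepsilon$ and $P$, for every $s>0$ and every $d$ (Theorem~\ref{thm:lower}). No logarithmic gap remains.
\item We show that any point set can be halved at random by local steps that preserve polynomial moments and have bounded total volume (Proposition~\ref{prop:halve}). This is what removes the logarithms at $s=d/2$ and $s=d$.
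\end{itemize}

\subsection{Related works}

\textbf{Generalization of physics-informed networks.} The argument of \cite{cho} uses the covering bound of \cite{baxter}. Other analyses of randomly sampled physics-informed losses include \cite{deryck,xu,hashimoto}. Low-discrepancy training points give faster rates for the uniform distribution, under bounded variation or holomorphy assumptions \cite{mishra,longo}.

\textbf{Stratified and repulsive sampling.} For one integrand and the uniform distribution, the optimal randomized error $N^{-1/2-s/d}$ is classical \cite{bakhvalov,haber,chopin}. Stratification along the Hilbert curve attains it for Lipschitz integrands \cite{he} and also works for general distributions \cite{gerber}. For $s\le1$, this stratification could replace our sampler. It preserves only mass, so it does not exploit higher smoothness. The closest results for parametrized losses use determinantal samples with importance weights. Bardenet \textit{et al.} \cite{bardenet} obtain a uniform error of nearly $N^{-1/2-1/(2d)}$. Tran \textit{et al.} \cite{tran} obtain mean squared error $N^{-1-2s/d}$ for H\"older exponents $s\le1$, together with a uniform guarantee. Both works assume a regular density.

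\textbf{Kernel thinning.} The closest results for arbitrary distributions and equal weights are those of Dwivedi and Mackey \cite{dwivedi} and Carrell \textit{et al.} \cite{carrell}. The latter obtain a sub-Gaussian error $O(1/N)$ on the Hilbert space of any bounded kernel. Sobolev kernels are bounded only for orders above $d/2$. For $s>d/2$, a union bound thus gives a sample size of about $\sqrt P/\varepsilon$. For $s\le d/2$, interpolation as in \cite[Corollary 1]{dwivedi} approaches the error exponent $1/2+s/d$. Rates near ours in $\varepsilon$ are therefore within reach of these methods. What we add is the exact order in $\varepsilon$ and $P$ at every smoothness, including the two critical values, from a single sampler.

\textbf{Balanced rounding.} Repeated halving is a standard device of discrepancy theory \cite{matousek}. The moment-preserving move that we use goes back to Beck and Fiala \cite{beck}. Its unbiased form is the cube method \cite{deville}, which is applied to nearby points in \cite{grafstrom}. Passing a rounding error to later points is the principle of sigma-delta quantization \cite{daubechies}. We combine these ideas with the standard packing estimate for porous sets. The lower bound uses Bakhvalov's bump functions \cite{bakhvalov} and the fourth moment method \cite{berger}.

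\section{Methods}

\subsection{Description of the discretization problem}

Consider the equation $\y'(t)=f[\y(t),\p,t]$ with $\p\in\Omega=[0,1]^d$. Other boxes reduce to this one by an affine change of variables. A fully connected hypernetwork $h(\p;\theta)$ outputs the weights and biases of a fully connected main network $m$. Its own weights and biases $\theta$ range over a set $\Theta\subset[-R,R]^P$. We write $m_{\theta,\p}(t)=m(t;h(\p;\theta))$. For collocation times $t_1,\dots,t_{T_{col}}$, let
\[
\ell_\theta(\p)=\frac1{T_{col}}\sum_{i=1}^{T_{col}}
\bigl|m_{\theta,\p}'(t_i)-f[m_{\theta,\p}(t_i),\p,t_i]\bigr|^2 .
\]
For a probability distribution $\mathcal D$ on $\Omega$ and points $\p_1,\dots,\p_N$, the two physics losses are
\[
\Lp(\theta)=\E_{\p\sim\mathcal D}\,\ell_\theta(\p),\qquad
\Ld(\theta)=\frac1N\sum_{j=1}^N\ell_\theta(\p_j).
\]
In \cite{cho}, the numbers $d$ and $N$ are denoted by $n_p$ and $N_p$. We study the gap
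\[
\Gamma=\sup_{\theta\in\Theta}\,\bigl|\Ld(\theta)-\Lp(\theta)\bigr| .
\]
A bound on $\Gamma$ applies to the trained network, whichever optimizer produced it.

\subsection{Regularity of the physics loss}

Let $\|g\|_0=\sup_\Omega|g|$. For $s=k+\alpha$, with an integer $k\ge0$ and $0<\alpha\le1$, let
\[
\|g\|_s=\max_{|a|\le k}\|\partial^ag\|_0+
\max_{|a|=k}\ \sup_{x\ne x'}\frac{|\partial^ag(x)-\partial^ag(x')|}{|x-x'|^\alpha}.
\]
Thus $\|g\|_1$ is the Lipschitz norm. We use two standard facts \cite[Appendix A]{hormander}. First, bounds on $\|\cdot\|_s$ are preserved, up to constants, by products and by composition with a fixed smooth function. Second,
\begin{equation}\label{eq:interp}
\|g\|_u\le C\|g\|_0^{1-u/s}\|g\|_s^{u/s}\qquad(0<u\le s).
\end{equation}

\begin{definition}
The loss is \emph{$s$-regular} with constants $A,\Lambda>0$ if each $\ell_\theta$ is Borel and, for all $\theta,\theta'\in\Theta$,
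\[
\|\ell_\theta\|_s\le A,\qquad
\|\ell_\theta-\ell_{\theta'}\|_0\le\Lambda\max_i|\theta_i-\theta_i'| .
\]
We then put $K=1+2R\Lambda/A$.
\end{definition}

The three Lipschitz estimates in \cite[Lemma 1]{cho} give $1$-regularity, so the setting of that paper is the case $s=1$. Regularity can also be checked directly. Both $m_{\theta,\p}(t_i)$ and $m'_{\theta,\p}(t_i)$ are built from $(\theta,\p)$ by finitely many sums, products, and applications of the activation $\sigma$ and its derivative. Moreover, $[-R,R]^P\times\Omega$ is compact and convex. Hence the loss is $1$-regular if $\sigma$, $\sigma'$, and $f$ are locally Lipschitz. It is $s$-regular for every $s$ if $\sigma$ and $f$ are smooth.

\subsection{Locally balanced sampling}

Fix an integer $r\ge1$, the largest smoothness that the sampler will exploit. The sampler rests on the following result, whose constructive proof is in the Supplemental materials.

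\begin{proposition}\label{prop:halve}
There is $C=C(d,r)$ with the following property. Let $n$ be even and $x_1,\dots,x_n\in\Omega$. There are random signs $z_i\in\{-1,1\}$ with $\sum_iz_i=0$ and $\E z_i=0$, and nonrandom sizes $\lambda_1,\dots,\lambda_k\in(0,1]$ with
\begin{equation}\label{eq:volume}
k\le2n,\qquad \sum_{l=1}^k\lambda_l\le C,
\end{equation}
such that $\sum_iz_ig(x_i)=\sum_{l=1}^k\xi_l(g)$ for every $g$. Here the $\xi_l$ are random linear combinations of the evaluations at $x_1,\dots,x_n$. They form a martingale difference sequence and satisfy
\begin{equation}\label{eq:step}
|\xi_l(g)|\le C\|g\|_u\,\lambda_l^{u/d}\qquad\text{for all $g$ and all }0\le u\le r.
\end{equation}
\end{proposition}

The size $\lambda_l$ is, up to a constant, the volume of the region in which step $l$ acts. Balancing moments in every cube of a dyadic hierarchy can cost a volume of order one per level, which is $\log n$ in total for a grid. The point of \eqref{eq:volume} is that a constant suffices for every configuration.

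\emph{Locally balanced sampling} with pool size $n=2^JN$ has three stages:
\begin{enumerate}
\item Draw a pool of $n$ independent points from $\mathcal D$.
\item Apply Proposition~\ref{prop:halve} $J$ times, each time keeping the points with $z_i=1$.
\item List the $N$ remaining points in uniformly random order as $\p_1,\dots,\p_N$.
\end{enumerate}
Given the pool, each of its points survives with probability $2^{-J}$. Hence every $\p_j$ has distribution $\mathcal D$, and $\Ld(\theta)$ is an unbiased estimate of $\Lp(\theta)$.

\section{Results}

\subsection{Sufficient number of sampled parameters}

For $0<\varepsilon\le A$ and $0<\delta<1$, put $\eta=\varepsilon/A$ and
\[
H=P\log\frac{8K}{\eta}+\log\frac4\delta,\qquad
H_0=P\log(8KP)+\log\frac4\delta .
\]
With the convention $\eta^{-d/0}=\infty$, define
\begin{equation}\label{eq:Ns}
N_s=\begin{cases}
\min\bigl\{(H/\eta^2)^{d/(d+2s)},\ \eta^{-d/s}\bigr\},&0\le s\le d/2,\\[2pt]
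\min\bigl\{H_0^{1-s/d}/\eta,\ \eta^{-d/s}\bigr\},&d/2<s<d,\\[2pt]
1/\eta,&s\ge d.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $0\le s\le r$. There is $C=C(d,r,s)$ with the following property. Suppose that the loss is $s$-regular and that $\mathcal D$ is any probability distribution on $\Omega$. Let $\p_1,\dots,\p_N$ be obtained by locally balanced sampling with pool size $n\ge8H/\eta^2$. If $N\ge CN_s$, then with probability at least $1-\delta$,
\[
\bigl|\Ld(\theta)-\Lp(\theta)\bigr|\le\varepsilon\qquad\text{for all }\theta\in\Theta .
\]
\end{theorem}

The case $s=0$ gives the order $H/\eta^2$, which is the bound of \cite{cho} without its dependence on $T_{col}$. The pool has this order as well. The theorem therefore says that an independent sample of the usual size can be cut down to $CN_s$ points before any trajectory is computed. For $s\ge d$, the network enters the final sample size only through $A$. The proof uses only nonnegativity and $s$-regularity, so it also covers the data loss and the total loss whenever they are $s$-regular.

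\subsection{Necessary number of sampled parameters}

The next theorem shows that \eqref{eq:Ns} is optimal, even if the parameters are chosen with full knowledge of the network, the equation, and the distribution. In the lower bounds, the collocation times are arbitrary points of $[0,1]$.

\begin{theorem}\label{thm:lower}
Let $s>0$. There is $c=c(d,s)>0$ with the following property. Let $q\ge8d/\min(s,1)$ and $N\ge1$ be integers, and let $P=4q+d+5$. Then there exist a smooth $f$, a $\tanh$ HyperPINN with $\Theta=[-1,1]^P$, and a distribution $\mathcal D$ on $\Omega$ such that:
\begin{enumerate}
\item The loss is $s$-regular with $K=3$.
\item If some $\p_1,\dots,\p_N\in\Omega$ give $\Gamma\le\varepsilon$, where $0<\varepsilon\le A$, then $N\ge cN_s$. Here $N_s$ is evaluated at $\delta=1/2$.
\end{enumerate}
For $s\le d/2$, the distribution $\mathcal D$ is uniform.
\end{theorem}

\section{Application to the benchmark equations}

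The experiments in \cite{cho} use $\tanh$ networks for exponential growth, the logistic model, and the Lorenz system. These equations have $d=1,2,3$, and they are smooth on the parameter boxes used there. Table~\ref{tab:rates} lists the resulting bounds.

\begin{table}[h]\centering
\caption{Order of the sufficient sample size. In each row, $A$ bounds the corresponding norm of the loss.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
&Exponential&Logistic&Lorenz\\
\midrule
Independent sampling \cite{cho}&$H\eta^{-2}$&$H\eta^{-2}$&$H\eta^{-2}$\\
Theorem~\ref{thm:upper}, Lipschitz loss ($s=1$)&$\eta^{-1}$&$H^{1/2}\eta^{-1}$&$H^{3/5}\eta^{-6/5}$\\
Theorem~\ref{thm:upper}, $\tanh$ networks ($s=d$)&$\eta^{-1}$&$\eta^{-1}$&$\eta^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:tanh}
Fix a $\tanh$ HyperPINN with $\Theta=[-R,R]^P$, $R>0$, and a smooth $f$. For every $\mathcal D$, locally balanced sampling with $r=d$ and a sufficiently large pool achieves $\Gamma\le\varepsilon$, with probability at least $1-\delta$, using $N=O(1/\varepsilon)$ parameters. The implied constant does not depend on $\mathcal D$ or $\delta$.

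This order is optimal already for $y'=py$, $p\in[0,1]$. For this equation there is $c>0$ such that, for every $N$, some $\mathcal D$ gives $\Gamma\ge c/N$ for all choices of $N$ parameters.
\end{corollary}

\section{Conclusion}

We determined how many parameter values are needed to discretize the physics loss of a HyperPINN with equal weights, when nothing is assumed about their distribution on a box. The answer changes form at $s=d/2$ and $s=d$, and locally balanced sampling attains it in every regime.

The results have some limitations. The constants grow quickly with $d$ and $r$, and we have not tested the sampler numerically. The norm bound $A$ increases with $s$ and can be large for deep networks, so the gain appears at small $\varepsilon$. Theorem~\ref{thm:lower} is a worst-case statement for fixed $K$ and $\delta$. Its equation has $q$ components and depends on $N$. A particular equation with a regular distribution may need fewer samples. Finally, we treat only the discretization error, and not the optimization of the network.

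\appendices
\section{Supplemental materials: mathematical analysis}

The analysis has three parts: 1) we construct the halving in Proposition~\ref{prop:halve}; 2) we bound the error of repeated halving and deduce Theorem~\ref{thm:upper}; 3) we build the equations for Theorem~\ref{thm:lower} and prove Corollary~\ref{cor:tanh}. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$, $r$, and the smoothness exponents involved.

\subsection{Halving a point set with bounded total volume}

\subsubsection{Ordering the points}

We use the Hilbert curve $\gamma:[0,1]\to\Omega$, which is the identity when $d=1$. It is surjective and has the following standard properties (see \cite{he}):
\begin{itemize}
\item $|\gamma(\tau)-\gamma(\tau')|\le c_d|\tau-\tau'|^{1/d}$.
\item It maps each interval $[a2^{-dj},(a+1)2^{-dj}]$, $0\le a<2^{dj}$, onto a cube of side $2^{-j}$. It carries Lebesgue measure on the interval to Lebesgue measure on the cube.
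\end{itemize}
The \emph{position} of $x_i$ is $\tau_i=\min\gamma^{-1}(x_i)$. Dyadic subintervals of $[0,1]$ are taken open on the right, except that those ending at $1$ contain $1$. All choices below are made by fixed Borel rules.

As long as two points coincide, give them opposite fair random signs and remove them. Such pairs contribute nothing to $\sum_iz_ig(x_i)$. The remaining index set $I$ has even cardinality, and its positions are distinct. We may assume that $I$ is nonempty.

Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree less than $r$, and let $D=\dim\Pi$. The first lemma says that a well-spread group of points can reproduce the moments of a nearby point with small coefficients.

\begin{lemma}\label{lem:frame}
There is a power of two $b=b(d,r)$ with the following property. Let $Q$ be a dyadic interval. Let $F\subset I$ consist of $b$ indices, with one position in each of the $b$ equal subintervals of $Q$. If $\tau\in[0,1]$ and $\operatorname{dist}(\tau,Q)\le2|Q|$, then there are numbers $c_a$ with $|c_a|\le1/(4D)$ and
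\[
\pi(\gamma(\tau))=\sum_{a\in F}c_a\pi(x_a)\qquad\text{for all }\pi\in\Pi .
\]
\end{lemma}

\begin{proof}
Put $\rho=|Q|^{1/d}$. Let $O$ be a closed ball of radius $3c_d\rho$ centered at a point of $\gamma(Q)$. It contains $\gamma(Q)$ and $\gamma(\tau)$. The closure of $Q$ contains an interval that $\gamma$ maps onto a cube of side between $\rho/2$ and $\rho$, preserving measure. After rescaling this cube to the unit cube, equivalence of norms on $\Pi$ gives $C_1=C_1(d,r)$ with
\[
\sup_O|\pi|+\rho\sup_O|\nabla\pi|\le C_1\mu(\pi),\qquad
\mu(\pi):=\frac1{|Q|}\int_Q|\pi\circ\gamma| .
\]
On each of the $b$ subintervals, compare $\pi\circ\gamma$ with its value at the chosen position. This gives
\[
\mu(\pi)\le\frac1b\sum_{a\in F}|\pi(x_a)|+c_db^{-1/d}C_1\mu(\pi).
\]
Choose $b$ so that $c_db^{-1/d}C_1\le1/2$ and $b\ge8DC_1$. Then
\[
|\pi(\gamma(\tau))|\le C_1\mu(\pi)\le\frac1{4D}\sum_{a\in F}|\pi(x_a)| .
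\]
Thus $(\pi(x_a))_{a\in F}\mapsto\pi(\gamma(\tau))$ is a well-defined functional of norm at most $1/(4D)$ on a subspace of $\ell^1(F)$. A Hahn--Banach extension gives the coefficients.
\end{proof}

For an interval $Q$, let $I(Q)=\{i\in I:\tau_i\in Q\}$. We call $Q$ \emph{occupied} if $I(Q)\ne\emptyset$.

\begin{definition}
A dyadic interval is \emph{full} if all of its $4b$ equal subintervals are occupied. It is \emph{thin} if it is occupied but not full. It is \emph{framed} if all of its $2b$ equal subintervals are occupied. The \emph{frame} $F(Q)$ of a framed interval is obtained by cutting $Q$ into $b$ equal subintervals and taking, in each, the index of the first position in its right half.
\end{definition}

A full interval and both of its halves are framed. Lemma~\ref{lem:frame} applies to every frame.

\begin{lemma}\label{lem:pack}
Distinct framed intervals have disjoint frames, and $\sum_{Q\text{ thin}}|Q|\le8b$.
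\end{lemma}

\begin{proof}
Suppose that $i\in F(Q)$ is taken from the subinterval $Q'$. The left half of $Q'$ is occupied, so it contains the position immediately preceding $\tau_i$. Hence $Q'$ is the smallest dyadic interval containing $\tau_i$ and its predecessor. Thus $i$ determines $Q'$, and $Q'$ determines its ancestor $Q$ of length $b|Q'|$.

A thin interval $Q$ contains an unoccupied dyadic interval of length $|Q|/(4b)$. Since $Q$ is occupied, it contains a maximal unoccupied dyadic interval $E$ with $|Q|\le4b|E|$. For fixed $E$, the dyadic intervals $Q\supset E$ with $|Q|\le4b|E|$ have total length at most $8b|E|$. The maximal unoccupied intervals are disjoint, so their lengths sum to at most $1$.
\end{proof}

\subsubsection{Two rounding operations}

We start from $z=0$ and move $z$ inside $[-1,1]^I$. An index is \emph{open} if $|z_i|<1$. A change $\Delta$ of $z$ is \emph{balanced} if $\sum_i\Delta_i\pi(x_i)=0$ for every $\pi\in\Pi$.

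\emph{Reduction of a set $S$.} While $S$ has more than $D$ open indices, choose a nonzero balanced vector $v$ supported on them. Let $a_+,a_->0$ be maximal such that $z+a_+v$ and $z-a_-v$ lie in $[-1,1]^I$. Move to these two points with probabilities $a_-/(a_++a_-)$ and $a_+/(a_++a_-)$, respectively. Each move has mean zero and closes an index. At the end, $S$ has at most $D$ open indices.

\emph{Absorption of a set $S$ by a framed interval $Q$.} This operation requires that
\[
|S|\le2D,\qquad S\cap F(Q)=\emptyset,\qquad z=0\text{ on }F(Q),\qquad
\operatorname{dist}(\tau_i,Q)\le2|Q|\ \ (i\in S).
\]
For $i\in S$, replace $z_i$ by $\pm1$ with probabilities $(1\pm z_i)/2$, and call the change $\Delta_i$. Let $c_{ia}$ be the coefficients of Lemma~\ref{lem:frame} for $\tau_i$. Set
\[
z_a=-\sum_{i\in S}\Delta_ic_{ia}\qquad(a\in F(Q)).
\]
Then $|z_a|\le2D\cdot2\cdot(4D)^{-1}=1$, and the total change is balanced and has mean zero. Finally, reduce $F(Q)$. At the end, $S$ has no open index and $F(Q)$ has at most $D$.

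A \emph{step of size $\lambda$} is a balanced change $\Delta$ with conditional mean zero, supported on at most $b+2D$ indices whose positions lie in an interval of length $5\lambda$. For such a step, $\xi(g)=\sum_i\Delta_ig(x_i)$ satisfies \eqref{eq:step}. This is immediate for $u=0$. For $0<u\le r$, subtract from $g$ its Taylor polynomial of degree $\lceil u\rceil-1$ at one of the points involved. This does not change $\xi(g)$, and the remainder is at most $C\|g\|_u\lambda^{u/d}$ at each of these points. In particular, an absorption by $Q$ is a step of size $|Q|$.

\subsubsection{The recursive construction}

In a thin interval we pass open indices upward, and Lemma~\ref{lem:pack} pays for this. In a full interval we pass them sideways from frame to frame, which avoids paying for every level.

\begin{proof}[Proof of Proposition~\ref{prop:halve}]
We define a procedure $\mathsf{Round}(Q,Y)$. Its input is a dyadic interval $Q$ and a set $Y\subset I(Q)$ such that
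\begin{equation}\label{eq:invariant}
z=0\text{ on }Y,\qquad F(Q')\subset Y\text{ for every framed }Q'\subsetneq Q.
\end{equation}
It changes only coordinates in $Y$ and leaves at most $D$ of them open.

\emph{Case 1: $|I(Q)|\le1$.} Do nothing.

\emph{Case 2: $Q$ is thin and $|I(Q)|\ge2$.} Call $\mathsf{Round}(Q',Y\cap I(Q'))$ for both halves $Q'$ of $Q$. Condition \eqref{eq:invariant} is inherited. If both halves are occupied, reduce the at most $2D$ open indices of $Y$. This is a step of size $|Q|$.

\emph{Case 3: $Q$ is full.} Let $Q_1,\dots,Q_k$ be the maximal dyadic subintervals of $Q$ that are not full, ordered from left to right. They partition $Q$, because sufficiently short intervals are not full. Each is a half of a full interval, so it is framed and thin.

Whenever $|Q_{i+1}|<|Q_i|/2$, insert between $Q_i$ and $Q_{i+1}$ the ancestors of $Q_{i+1}$ of lengths
\[
|Q_i|/2,\quad |Q_i|/4,\quad\dots,\quad 2|Q_{i+1}| .
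\]
These ancestors lie strictly inside $Q$, and they are full by the maximality of $Q_{i+1}$. They share the left endpoint of $Q_{i+1}$, since that endpoint is a multiple of $|Q_i|$. Their total length is at most $|Q_i|$. We obtain a list $B_1,\dots,B_{k'}$ of distinct framed intervals strictly inside $Q$. Consecutive intervals have intersecting closures, and
\begin{equation}\label{eq:list}
|B_{j-1}|\le2|B_j|,\qquad \sum_j|B_j|\le2\sum_i|Q_i| .
\end{equation}

Reserve their frames by setting
\[
Y_i=\bigl(Y\cap I(Q_i)\bigr)\setminus\bigcup_jF(B_j).
\]
By \eqref{eq:invariant} and Lemma~\ref{lem:pack}, the sets $Y_i$ and $F(B_j)$ partition $Y$. No $B_j$ lies strictly inside any $Q_i$. Since distinct frames are disjoint, $(Q_i,Y_i)$ satisfies \eqref{eq:invariant}. Call $\mathsf{Round}(Q_i,Y_i)$ for every $i$.

Now take $j=1,\dots,k'$ in turn. Let $S_j$ consist of the open indices of $F(B_{j-1})$, if $j>1$, together with the open indices of $Y_i$, if $B_j=Q_i$. Then $|S_j|\le2D$. By \eqref{eq:list}, its positions are within $2|B_j|$ of $B_j$. The frame $F(B_j)$ is disjoint from $S_j$ and has not yet been changed. We may therefore absorb $S_j$ by $B_j$, which is a step of size $|B_j|$. After the last absorption, the only open indices of $Y$ lie in $F(B_{k'})$, and there are at most $D$ of them.

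This completes the definition. The recursion terminates because every call passes to shorter intervals and the positions are distinct.

Run $\mathsf{Round}([0,1],I)$. Then perform one more reduction, with $\Pi$ replaced by the constants, so that at most one index remains open. All changes preserve $\sum_{i\in I}z_i=0$. Since $|I|$ is even, a single open coordinate would equal a sum of an odd number of signs, which is impossible. Thus $z\in\{-1,1\}^I$. The last reduction changes at most $D$ coordinates, so it satisfies \eqref{eq:step} with size $1$. Every change has conditional mean zero, so $\E z=0$.

It remains to count the steps. The calls and the step sizes depend only on the points, and each dyadic interval is called at most once. By Lemma~\ref{lem:pack}, the steps in Case 2 have total size at most $8b$. In Case 3, every $Q_i$ is thin and is itself called. Hence \eqref{eq:list} and Lemma~\ref{lem:pack} bound the total size of all absorptions by $16b$. Altogether,
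\[
\sum_l\lambda_l\le24b+1 .
\]
There are $|I|-1$ dyadic intervals with both halves occupied, one for each pair of consecutive positions. There are at most $|I|$ absorptions, since they use disjoint nonempty frames. Including the last reduction, there are at most $2n$ steps.
\end{proof}

\subsection{Difference of the two physics losses}

Fix the pool $x_1,\dots,x_n$, and let
\[
Z(g)=\frac1N\sum_{j=1}^Ng(\p_j)-\frac1n\sum_{i=1}^ng(x_i).
\]
The halving that acts on $2^jN$ points changes the average of $g$ by $(2^jN)^{-1}$ times its signed sum. Writing $\xi_{j,l}$ and $\lambda_{j,l}$ for its steps and their sizes, we have
\begin{equation}\label{eq:Z}
Z(g)=\frac1N\sum_{j=1}^J2^{-j}\sum_l\xi_{j,l}(g).
\end{equation}
For $M\ge1$, write $Z=Z^{>}+Z^{\le}$, where the two parts collect the steps with $\lambda_{j,l}>1/M$ and $\lambda_{j,l}\le1/M$. We call a random variable $X$ \emph{$v$-sub-Gaussian} if $\E e^{aX}\le e^{a^2v^2/2}$ for all real $a$. Such a variable satisfies $\mathbb P(|X|>v\sqrt{2w})\le2e^{-w}$.

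\begin{lemma}\label{lem:tails}
For $0\le u\le r$, the following hold conditionally on the pool.
\begin{enumerate}
\item[(a)] If $u>0$, then $|Z(g)|\le C\|g\|_uN^{-\min(1,u/d)}$ for all $g$.
\item[(b)] If $u\le d/2$, then $Z(g)$ is $C\|g\|_uN^{-1/2-u/d}$-sub-Gaussian.
\item[(c)] If $d/2\le u\le d$, then $|Z^>(g)|\le C\|g\|_uM^{1-u/d}/N$ for all $g$, and $Z^\le(g)$ is $(C\|g\|_uM^{1/2-u/d}/N)$-sub-Gaussian.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:volume}, H\"older's inequality, and $\lambda_{j,l}\le1$,
\begin{equation}\label{eq:powers}
\sum_l\lambda_{j,l}^\alpha\le C(2^jN)^{\max(1-\alpha,0)}\qquad(\alpha\ge0).
\end{equation}
Insert \eqref{eq:step} into \eqref{eq:Z} and use \eqref{eq:powers} with $\alpha=u/d$. The sum over $j$ is geometric, which proves (a).

Given the preceding halvings, the sizes in halving $j$ are nonrandom. Apply Hoeffding's lemma to one step after another. It shows that the sum of $\xi_{j,l}(g)$ over any set of steps selected by size is conditionally sub-Gaussian, with squared parameter $C\|g\|_u^2\sum\lambda_{j,l}^{2u/d}$. Nonrandom upper bounds for these squared parameters add over the halvings, with weights $4^{-j}N^{-2}$. For $u\le d/2$, \eqref{eq:powers} gives the total
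\[
C\|g\|_u^2N^{-2}\sum_{j\ge1}4^{-j}(2^jN)^{1-2u/d}\le C\|g\|_u^2N^{-1-2u/d},
\]
which proves (b).

For (c), note that $\lambda^{u/d}\le\lambda M^{1-u/d}$ when $\lambda>1/M$, and $\lambda^{2u/d}\le\lambda M^{1-2u/d}$ when $\lambda\le1/M$. Repeat the two preceding arguments with these inequalities and \eqref{eq:volume}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal G=\{\ell_\theta/A:\theta\in\Theta\}$. Its members take values in $[0,1]$ and satisfy $\|g\|_s\le1$. For $0<\rho\le1$, divide $[-R,R]^P$ into cubes of side at most $A\rho/\Lambda$, and choose a point of $\Theta$ in each cube that meets $\Theta$. This gives a $\rho$-cover $\mathcal G_\rho\subset\mathcal G$ in the norm $\|\cdot\|_0$, with
\begin{equation}\label{eq:cover}
|\mathcal G_\rho|\le(K/\rho)^P .
\end{equation}

For a fixed $g\in\mathcal G$, Hoeffding's inequality shows that the pool average differs from $\E_{\mathcal D}g$ by more than $\eta/4$ with probability at most $2e^{-n\eta^2/8}\le2e^{-H}$. Take a union bound over $\mathcal G_{\eta/8}$. With probability at least $1-\delta/2$, the difference is then at most $\eta/2$ for every $g\in\mathcal G$. It therefore suffices to prove, for every pool, that
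\begin{equation}\label{eq:goal}
\mathbb P\Bigl(\sup_{g\in\mathcal G}|Z(g)|>\eta/2\Bigr)\le\delta/2 .
\end{equation}
We treat each expression in \eqref{eq:Ns} separately.

\emph{The bounds $\eta^{-d/s}$ and $1/\eta$.} These follow directly from Lemma~\ref{lem:tails}(a) with $u=s$.

\emph{The bound $(H/\eta^2)^{d/(d+2s)}$ for $s\le d/2$.} By Lemma~\ref{lem:tails}(b), each $g\in\mathcal G$ satisfies
\[
\mathbb P(|Z(g)|>\eta/4)\le2\exp(-c\eta^2N^{1+2s/d})\le2e^{-H}.
\]
A union bound over $\mathcal G_{\eta/8}$, together with $|Z(g-g')|\le2\|g-g'\|_0$, gives \eqref{eq:goal}.

\emph{The bound $H_0^{1-s/d}/\eta$ for $d/2<s<d$.} Take $M=H_0$. Lemma~\ref{lem:tails}(c) gives $|Z^>(g)|\le CM^{1-s/d}/N$ on $\mathcal G$. We bound $Z^\le$ by chaining.

Put $\rho_k=2^{-k}M^{-s/d}$ for $k\ge0$. Since $P\log M\le P\log P+M$, \eqref{eq:cover} gives
\[
\log|\mathcal G_{\rho_k}|\le P\log K+P\log M+kP\log2\le(k+2)M .
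\]
Let $\mathcal E_0=\mathcal G_{\rho_0}$. For $k\ge1$, let $\mathcal E_k$ consist of the differences $g-g'$ with $g\in\mathcal G_{\rho_k}$, $g'\in\mathcal G_{\rho_{k-1}}$, and $\|g-g'\|_0\le3\rho_k$. Then $|\mathcal E_k|\le e^{(2k+3)M}$. Every $g\in\mathcal G$ is a uniformly convergent sum $\sum_{k\ge0}\psi_k$ with $\psi_k\in\mathcal E_k$.

Let $\kappa=1-d/(2s)>0$. For $k\ge1$ and $\psi\in\mathcal E_k$, inequality \eqref{eq:interp} gives
\[
\|\psi\|_{d/2}\le C\rho_k^\kappa=C2^{-\kappa k}M^{1/2-s/d}.
\]
Apply Lemma~\ref{lem:tails}(c) with $u=s$ for $k=0$, and with $u=d/2$ for $k\ge1$. For every $\psi\in\mathcal E_k$, the variable $Z^\le(\psi)$ is $v_k$-sub-Gaussian with
\[
v_k=C2^{-\kappa k}M^{1/2-s/d}/N .
\]
Hence $|Z^\le(\psi)|\le v_k\sqrt{2(3k+5)M}$ for all $k$ and all $\psi\in\mathcal E_k$, except with probability
\[
\sum_{k\ge0}2e^{-(k+2)M}\le2e^{-M}\le\delta/2 .
\]
The functional $Z^\le$ is a finite combination of point evaluations, so it may be applied to the series term by term. Summing over $k$ and adding $Z^>$ gives
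\[
\sup_{g\in\mathcal G}|Z(g)|\le CM^{1-s/d}/N
\]
outside the exceptional event. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower bounds for every choice of parameters}

We first find a small family of sign vectors that correlates with every real vector. We write $|e|_1=\sum_i|e_i|$.

\begin{lemma}\label{lem:signs}
For integers $1\le k\le M$, there is $\Sigma\subset\{-1,1\}^M$ with $|\Sigma|\le2^k(2M)^4$ such that
\[
\max_{\omega\in\Sigma}\,\langle\omega,e\rangle\ge\sqrt{\frac{k}{6M}}\;|e|_1\qquad\text{for all }e\in\mathbb R^M .
\]
\end{lemma}

\begin{proof}
Take a field of characteristic two whose order lies in $[M,2M]$. Evaluate a uniformly random polynomial of degree at most three at $M$ distinct elements. Map half of the field to $1$ and the other half to $-1$. This gives four-wise independent fair signs $\zeta_1,\dots,\zeta_M$, with at most $(2M)^4$ outcomes \cite{joffe}.

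Partition $\{1,\dots,M\}$ into $k$ blocks of size at most $2M/k$. Let $\Sigma$ consist of all outcomes of $\zeta$, multiplied by an arbitrary sign on each block. For a block $B$, the sum $W_B=\sum_{i\in B}\zeta_ie_i$ satisfies $\E W_B^2=\sum_{i\in B}e_i^2$ and $\E W_B^4\le3(\E W_B^2)^2$. By the H\"older and Cauchy--Schwarz inequalities,
\[
\E|W_B|\ge\Bigl(\frac13\sum_{i\in B}e_i^2\Bigr)^{1/2}\ge\sqrt{\frac k{6M}}\sum_{i\in B}|e_i| .
\]
Some outcome therefore has $\sum_B|W_B|\ge\sqrt{k/(6M)}\,|e|_1$. Choose the sign on each block to agree with that of $W_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\beta=\min(s,1)$. Let $\nu\ge1$ be an integer, to be chosen below, and set
\begin{equation}\label{eq:k}
M=\nu^d,\qquad
k=\min\Bigl\{M,\Bigl\lfloor\frac q2\log_2(2\nu^\beta)\Bigr\rfloor\Bigr\}
\ge c\min\{M,P\log(2M)\}.
\end{equation}

\emph{The equation.} Divide $\Omega$ into $M$ equal cubes with centers $o_i$. Fix a smooth function $\phi$ with compact support in $(-1/2,1/2)^d$, with $0\le\phi\le1$ and $\phi(0)=1$. Let $\phi_i(\p)=\phi(\nu(\p-o_i))$. With $\Sigma$ from Lemma~\ref{lem:signs}, let $\mathcal W$ consist of the functions
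\[
G=\nu^{-s}\sum_{i=1}^M\omega_i\phi_i^{\,a},\qquad\omega\in\Sigma,\quad a\in\{1,2\}.
\]
Since $q\ge8d/\beta$, we have $|\mathcal W|\le2^{k+5}\nu^{4d}\le(4\nu^\beta)^q$.

A Euclidean ball of radius $\rho\sqrt q$ in $\mathbb R^q$ has volume at most $(5\rho)^q$. Hence a maximal subset of $[-1,1]^q$ with mutual distances at least $\sqrt q/(10\nu^\beta)$ has at least $(4\nu^\beta)^q$ points. Assign a distinct point $\y_G$ of this set to each $G\in\mathcal W$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/500,\infty)$. Define
\[
V(\y,\p)=\sum_{G\in\mathcal W}\chi\Bigl(\frac{\nu^{2\beta}|\y-\y_G|^2}{q}\Bigr)G(\p),\qquad
f[\y,\p,t]=\sqrt{2+V(\y,\p)}\;(1,\dots,1)\in\mathbb R^q .
\]
The summands have disjoint supports in $\y$. Thus $|V|\le\nu^{-s}\le1$, and $f$ is smooth.

\emph{The networks.} Each network has one hidden neuron:
\[
m(t)=\mathbf a\tanh(wt+w_0)+\mathbf a_0,\qquad
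(\mathbf a,\mathbf a_0,w,w_0)=h(\p;\theta)=U\tanh(v\cdot\p+v_0)+U_0 .
\]
Here $\mathbf a,\mathbf a_0\in\mathbb R^q$ and $U,U_0\in\mathbb R^{2q+2}$. Thus $\theta=(U,U_0,v,v_0)$ has $P=4q+d+5$ entries.

\emph{Regularity.} Each coordinate of $m_{\theta,\p}(t)$ and of $m'_{\theta,\p}(t)$ is a fixed smooth function of $t$, $\p$, and at most $d+9$ entries of $\theta$. On the stated ranges, its derivatives in $\p$ are therefore bounded independently of $q$. So is its Lipschitz constant in $\theta$ for the maximum norm.

The derivatives of $\mathbf x\mapsto\chi(|\mathbf x|^2)$ on $\mathbb R^q$ have operator norms bounded independently of $q$. The vector
\[
\mathbf x(\p)=\nu^\beta(m_{\theta,\p}(t)-\y_G)/\sqrt q
\]
has derivatives of orders $1,\dots,\lceil s\rceil$ with Euclidean norm at most $C\nu$. By the chain and product rules, the derivatives of $\p\mapsto V(m_{\theta,\p}(t),\p)$ of order $j\le\lceil s\rceil$ are at most $C\nu^{j-s}$. By \eqref{eq:interp}, this function has $\|\cdot\|_s$ norm at most $C$. Its Lipschitz constant in $\theta$ is at most $C\nu^{\beta-s}\le C$.

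Consequently, each of the $q$ squared coordinates of the residual has $\|\cdot\|_s$ norm at most $C$ and is $C$-Lipschitz in $\theta$. The loss is thus $s$-regular with $A=\Lambda=Cq$, and $K=3$.

\emph{The gap.} Set all entries of $\theta$ to zero, except that the entries of $U_0$ that produce $\mathbf a_0$ are set to $\y_G$. Then $m\equiv\y_G$ and $\ell_\theta=q(2+G)$. For any $\p_1,\dots,\p_N$, define
\[
e_i^{(a)}=\sum_{j=1}^N\phi_i(\p_j)^a-N\,\E_{\mathcal D}\phi_i^{\,a}\qquad(a=1,2).
\]
We will choose $\nu$ and $\mathcal D$ so that $\max_a|e^{(a)}|_1\ge cM$ for every choice of points. Lemma~\ref{lem:signs} then gives
\begin{equation}\label{eq:low}
\eta\ge\frac\Gamma A\ge c\,\frac{M^{-s/d}\sqrt{Mk}}{N}.
\end{equation}

\emph{The range $s\le d/2$.} Let $\mathcal D$ be uniform and $\nu=\lceil(2N)^{1/d}\rceil$, so that $2N\le M\le2^{d+1}N$. At least $M/2$ of the functions $\phi_i$ vanish at all $\p_j$. For these, $|e_i^{(1)}|=(N/M)\int\phi\ge c$. By \eqref{eq:k} and \eqref{eq:low},
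\[
\eta\ge c\min\bigl\{N^{-s/d},\ \sqrt{P\log(2N)}\,N^{-1/2-s/d}\bigr\}.
\]
If the first term is the minimum, then $N\ge c\eta^{-d/s}$. Otherwise $\eta\ge c/N$, so $H\le CP\log(2N)$ and $N^{1+2s/d}\ge cH/\eta^2$. In both cases $N\ge cN_s$.

\emph{The range $s>d/2$.} We will have $M\le N$. Let $\mathcal D$ put mass $1/(2N)$ at each center $o_i$ and the remaining mass at the origin. Then $N\E_{\mathcal D}\phi_i^{\,a}=1/2$. If $\sum_j\phi_i(\p_j)\ge0.6$, then $e_i^{(1)}\ge0.1$. Otherwise $\sum_j\phi_i(\p_j)^2\le0.36$, and $e_i^{(2)}\le-0.14$. Thus
\begin{equation}\label{eq:half}
|e_i^{(1)}|+|e_i^{(2)}|\ge1/10\qquad\text{for every }i,
\end{equation}
and \eqref{eq:low} holds.

For $s\ge d$, take $\nu=1$, which gives $\eta\ge c/N$. For $d/2<s<d$, take $\nu=\lfloor\min(N,P\log P)^{1/d}\rfloor$. Since $M\le P\log P$, we have $P\log(2M)\ge cM$, as one sees by treating $M\le P$ and $M>P$ separately. Hence $k\ge cM$, and
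\[
\eta\ge c\,\frac{\min(N,P\log P)^{1-s/d}}{N}.
\]
Because $H_0\le CP\log P$, this gives $N\ge cN_s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tanh}]
The loss is $d$-regular, so the upper bound is Theorem~\ref{thm:upper} with $s=r=d$.

For the lower bound, set the last weight matrix of the hypernetwork to zero. Its output bias then prescribes the main network, with arbitrary weights in $[-R,R]$ that do not depend on $p$. The choice $m\equiv R$ gives the loss $R^2p^2$. Setting all weights and biases of the main network to $R$ gives $m>0$ and $m'>0$ on $[0,1]$. The resulting loss is a quadratic polynomial in $p$ with a nonzero linear coefficient. Hence $p$ and $p^2$ are fixed linear combinations of these two losses and the constant $1$. Their discretization errors are therefore at most $C'\Gamma$, where $C'$ does not depend on $N$, $\mathcal D$, or the points.

Let $\mathcal D$ put mass $1/(2N)$ at $1$ and the remaining mass at $0$. The argument for \eqref{eq:half}, with $\phi_i$ replaced by the function $p$, shows that one of the two errors is at least $1/(10N)$. Thus $\Gamma\ge1/(10C'N)$.
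\end{proof}

\end{document}
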